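# When Does a Collapse of Epistemic Uncertainty Certify Generalization? Variational and Laplace Posteriors of Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic uncertainty has been observed to collapse when a transformer groks, and the collapse has been proposed as a label-free sign of generalization. We determine how deep a collapse must be to serve as a certificate in nonlinear networks, for two standard approximate posteriors.

For mean-field variational inference, our result holds for every architecture, including transformers on modular arithmetic. Along the natural-gradient flow, the test error is at most three times the training error plus the posterior variance of the training loss divided by the sample size $n$. This holds up to logarithms of the number and range of the weights, with the variance taken over a polylogarithmic time window. For a fitted network with moderate logits and data weight $n$, uncertainty below $n^{-1/2}$ on the training inputs is therefore a certificate. This threshold is optimal up to logarithms, and uncertainty on test inputs alone is insufficient.

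For the linearized Laplace approximation over all $P$ weights, we consider noiseless real-valued tasks with continuous inputs. For polynomial networks, the error bars and training residuals bound the test error up to a factor $\exp \widetilde O(1+P/n)$, uniformly over weights of bounded posterior energy and effective dimension at most $n/2$. This exponent is also optimal up to logarithms. For analytic networks, such as softmax transformers, the bound holds with a factor independent of the posterior's noise level.

## 1 Introduction

A network that groks fits its training set long before it generalizes (Power et al., 2022). Detecting the transition normally requires held-out labels. Qchohi and Rossi (2026) found another signal. In transformers trained on in-context modular arithmetic (He et al., 2024), the epistemic uncertainty of variational and Laplace posteriors drops as the network starts to generalize. They support this with an analysis of Bayesian linear regression, and regard a rigorous statement for the transformer as out of reach.

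The obstacle is that an approximate posterior describes only the neighborhood of one solution. A nonlinear network can store its labels in the choice of that solution, and then be confident and wrong. We ask how much a network can hide from its own uncertainty in this way.

Our contributions are as follows:

(1) For mean-field variational inference with any architecture, we bound the test error along the natural-gradient flow by the training error and the recent fluctuations of the training loss. The number and size of the weights enter only through logarithms (Theorem 3.1). The bound covers unseen tasks and unseen inputs in in-context learning.

(2) For fitted networks with moderate logits and data weight $n$, this gives a threshold of $n^{-1/2}$ on training-input uncertainty. We show that it is optimal up to logarithms, and that a collapse on test inputs alone does not suffice (Theorem 3.2).

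(3) For polynomial and analytic networks on noiseless tasks with continuous inputs, we prove that linearized Laplace error bars on test inputs bound the test error, for any training algorithm. We require bounded posterior energy, and either an effective dimension at most $n-1$ or a curvature matrix that omits some training data (Theorem 4.1). In the polynomial case, the exponential dependence of the constant on $P/n$ is necessary (Proposition 4.1).

These results are certificates. They do not assert that a given training run will grok.

**Related Works.** Guarantees that link uncertainty to error mostly concern linear models. They include Gaussian-process confidence bounds (Srinivas et al., 2010), their version for a fixed tangent kernel (Vakili et al., 2021), and the analyses of training dynamics by Wenger et al. (2025) and by Qchohi and Rossi (2026), who build on Levi et al. (2024). For nonlinear models, Watanabe (2010) identifies the expected generalization gap with a posterior variance, asymptotically and for the exact posterior. Nickl et al. (2023) and Shen et al. (2024) use variational variances in approximate leave-one-out estimates. Jiang et al. (2022) relate disagreement to error under a calibration hypothesis.

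Description-length and PAC-Bayes bounds (Hinton and van Camp, 1993; Catoni, 2007; Dziugaite and Roy, 2017) control generalization through a divergence in weight space. We use such a bound as a final step. The new part is that the dynamics controls the divergence through quantities observed at the output.

The effective dimension of a Laplace approximation (MacKay, 1992) correlates with generalization (Maddox et al., 2020). Abbas et al. (2021) prove a bound for a related quantity on a ball around fixed weights. Zhang et al. (2024) show that the rank of the tangent features governs recovery in the model linearized at a correct solution. Global identifiability results for analytic models count dimensions in weight space (Sontag, 2002; Yoshida et al., 2025; Kim, 2027). Theorem 4.1 is uniform over correct and incorrect weights and applies when $n$ is much smaller than $P$. Its proof adapts Yomdin's theory of near-critical values (Yomdin, 1983; Yomdin and Comte, 2004; Lerario et al., 2024).

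## 2 Preliminaries

**Variational inference.** We measure the weights $\theta\in\mathbb R^P$ in units of their prior standard deviation, so the prior is $\mathcal N(0,I)$. The training loss $L(\theta)$ is any measurable function of at most polynomial growth. For $q=\bigotimes_j\mathcal N(\mu_j,s_j^2)$, the negative evidence lower bound is
$$F(q)=\mathbb E_qL+\mathrm{KL}(q\,\|\,\mathcal N(0,I)).$$
Its natural-gradient flow is
$$\dot\mu_j=-s_j^2\,\frac{\partial F}{\partial\mu_j},\qquad \frac{d}{dt}\log s_j=-\frac12\,\frac{\partial F}{\partial\log s_j}.\tag{1}$$
The optimizer IVON (Shen et al., 2024) is a stochastic discretization of (1), with momentum and separate step sizes. Every stationary point of $F$, however it was found, is a constant solution of (1).

**Uncertainty decomposition.** For a classifier $p_\theta(y|x)$, let $\bar p=\mathbb E_qp_\theta$ be the averaged predictor. The total and epistemic uncertainties are
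$$\mathrm{TU}(x)=\mathbb H[\bar p(\cdot|x)],\qquad \mathrm{EU}(x)=\mathbb E_q\,\mathrm{KL}\big(p_\theta(\cdot|x)\,\|\,\bar p(\cdot|x)\big)\le \mathrm{TU}(x).$$
We write $\widehat{\mathrm{TU}}$ and $\widehat{\mathrm{EU}}$ for their averages over the training inputs. The training and test errors $\widehat R(q)$ and $R(q)$ are the averages of $1-\bar p(y|x)$ over training and test examples.

**Evaluation protocols.** We allow three protocols, each with its own sample size $n$.

1. The training set consists of $n$ independent examples, and $R$ is the population error.
2. A finite table, such as modular addition, is split uniformly at random into training and test parts of prescribed sizes. Here $n$ is the smaller size.
3. A finite set of tasks and a finite set of inputs are each split in this way, independently. The training examples are all prompts with a seen task and $n_{\rm ctx}$ distinct seen inputs, including the query. The test examples are all such prompts with an unseen task and unseen inputs. If there are $T,T'$ seen and unseen tasks and $M,M'$ seen and unseen inputs, then $n=\min\{T,T',\lfloor M/n_{\rm ctx}\rfloor,\lfloor M'/n_{\rm ctx}\rfloor\}$.

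## 3 When Variational Uncertainty Certifies Grokking

We state the results here and prove them in Appendix A. The size of the network enters through
$$\Lambda(q)=\log(2P+2)+\max_j\log\big[(1+\mu_j^2)(s_j^2+s_j^{-2}-1)\big].$$
This is $O(\log P)$ when all $|\mu_j|$, $s_j$ and $1/s_j$ are polynomial in $P$.

The main example of a loss is the cross-entropy. It is $\beta$ times the training average of $\ell_i=-\log p_\theta(y_i|x_i)$, where $\beta\ge3$ is the weight of the data. For this loss we put
$$B(q)=\max_i\frac{\|1+\ell_i\|_{L^{2\log\beta}(q)}}{\bar p(y_i|x_i)}.$$
For a fitted network with $p$ classes, $B$ is at most of the order of $\log p$ plus the range of the logits.

**Theorem 3.1 (Fluctuations bound the test error).** *Fix any architecture, one of the three protocols, and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every loss $L$ and every solution of (1). If $\Lambda(q_u)\le\Lambda$ for all $u$ in the window $[t-8\Lambda^2,t]$, then*
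$$R(q_t)\le3\widehat R(q_t)+\frac{200\Lambda^2\big(1+\sup_uV_u\big)+2\log(1/\delta)}{n},$$
*where the supremum is over the window. One may take*

*(a) $V_u=\operatorname{Var}_{q_u}(L)$, for any loss;*

*(b) $V_u=10^3B(q_u)^2\log^2\!\beta\,\big(1+\beta^2\,\widehat{\mathrm{EU}}(q_u)\,\widehat R(q_u)\big)$, for the cross-entropy.*

The theorem assumes no smoothness, convexity or realizability. The state $q_t$ need not be close to optimal, and the bound does not involve its free energy.

**Corollary 3.1 (A label-free certificate).** *In the setting of Theorem 3.1(b), suppose that throughout the window $\bar p$ gives each training label probability at least $1/2$, that $B(q_u)\le B$, and that*
$$\widehat{\mathrm{EU}}\cdot\widehat{\mathrm{TU}}\le\varepsilon n/\beta^2 .$$
*Then, for an absolute constant $C$,*
$$R(q_t)\le3\widehat{\mathrm{TU}}(q_t)+C\Lambda^2B^2\log^2\!\beta\,\Big(\varepsilon+\frac1n\Big)+\frac{2\log(1/\delta)}n .$$
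*For $\beta=n$, the uncertainty condition holds as soon as $\widehat{\mathrm{TU}}\le\sqrt{\varepsilon/n}$.*

The next result shows that this threshold cannot be raised by more than logarithms.

**Theorem 3.2 (False collapse at the threshold).** *For every large $p$ there is a classifier for addition modulo $p$, with $P=O(p^2\log p)$ weights, that has the following property. For every training set of $n=\lfloor p^2/2\rfloor$ cells, the objective $F$ with cross-entropy and $\beta=n$ has a local minimizer at which:*

1. *$\bar p$ gives each training label probability at least $1/2$, and $\Lambda,B=O(\log n)$;*
2. *$\operatorname{Var}_q(L)=O(n\log^3n)$ and $\widehat{\mathrm{EU}}\le\widehat{\mathrm{TU}}=O(n^{-1/2}\log^6n)$;*
3. *$\mathrm{EU}(x)\le e^{-c\log^2n}$ at every test input, for an absolute $c>0$;*
4. *the test error is $1-O(1/p)$.*

**Takeaway.** A mean-field posterior cannot hold on to information without fluctuating. The prior pulls every weight back, the loss must resist that pull, and a loss that resists also varies under $q$. A memorization plateau can last arbitrarily long. But once the uncertainty stays below the threshold for a time $8\Lambda^2$, the network has generalized. The uncertainty must be monitored on the training inputs.

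## 4 When Laplace Uncertainty Certifies Grokking

A Laplace approximation is computed after training, so no equation of motion is available. Here the certificate comes from geometry, and it uses uncertainty on test inputs. The proofs are in Appendix B.

**Problem.** A network $f_\theta(x)\in\mathbb R$ is trained by any algorithm on $n$ examples with labels $y=f^*(x)$. Test inputs have law $\rho$, and $\|\cdot\|$ is the norm of $L^2(\rho)$. Fix a prior scale $\tau>0$ and a noise scale $\sigma>0$ for the posterior. For a subset $S$ of the training set, define
$$Y_S(\theta)=\Big(\frac\theta\tau,\ \Big(\frac{f_\theta(x)-y}{\sigma}\Big)_{(x,y)\in S}\Big),\qquad H_S=DY_S^\top DY_S .$$
Then $|Y_S|^2/2$ is the posterior energy and $H_S$ is the Gauss–Newton precision. The linearized Laplace variance and its test average are
$$v_S(\theta,x)=\nabla_\theta f_\theta(x)^\top H_S^{-1}\nabla_\theta f_\theta(x),\qquad U_S(\theta)^2=\mathbb E_{x\sim\rho}\,v_S(\theta,x).$$
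When $S$ is the whole training set, $d_{\rm eff}(\theta)=\sigma^{-2}\sum_iv_S(\theta,x_i)$ is MacKay's effective number of parameters, which is always less than $n$. Let $\widehat e(\theta)$ be the largest absolute training residual.

**Assumption 4.1.** One of the following holds.

- *Polynomial case.* The law $\rho$ has a log-concave density on $\mathbb R^d$. The network is a polynomial of degree at most $K\ge1$ in $\theta$ and at most $\kappa\ge1$ in $x$. The target is a polynomial of degree at most $\kappa$.
- *Analytic case.* All inputs lie in a closed box $X$, on which $\rho$ has a bounded density. The target is real-analytic near $X$, and the network is real-analytic near $\mathbb R^P\times X$.

**Theorem 4.1 (Laplace error bars for nonlinear networks).** *Under Assumption 4.1, fix $A>0$, $\delta\in(0,1)$, $1\le k\le n$ and $m=n-k$. There is a constant $\Gamma$ such that, with probability at least $1-\delta$,*
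$$\|f_\theta-f^*\|\le\Gamma\,\big(\widehat e(\theta)+A\,U_S(\theta)\big)\tag{2}$$
*simultaneously for all $\theta$ with $|Y_S(\theta)|\le A$, in each of the following settings.*

*(a) The set $S$ consists of $m$ arbitrary examples. The other $k$ training inputs are independent draws from $\rho$, independent of $S$.*

*(b) All $n$ inputs are independent draws from $\rho$, the set $S$ is the whole training set, and $\theta$ is further required to satisfy $d_{\rm eff}(\theta)\le m$.*

*In the polynomial case, with $C$ an absolute constant,*
$$\Gamma=(11PK)^{2\kappa P/k}\,(2dnP/\delta)^{C\kappa^2}.$$
*In the analytic case, $\Gamma$ depends only on $f,f^*,\rho,n,\delta$ and an upper bound for $\tau A$. In particular, it does not depend on $\sigma$.*

In (a), the weights are trained on all $n$ examples. Only the curvature matrix omits some of them.

**Remark 4.1 (Uncertainty and error on one scale).** Define the Gaussian epistemic uncertainty $\mathrm{EU}(\theta)=\frac12\log(1+U_S^2/\sigma^2)$. If $\widehat e\le\sigma A$, which is automatic in (b), then (2) gives
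$$\log\frac{\|f_\theta-f^*\|}{\sigma}\le\mathrm{EU}(\theta)+\log(\sqrt2A\Gamma).$$
Take the analytic case with $\tau,A$ fixed and $\sigma\le 1$. Since $v_S\le\tau^2|\nabla f|^2$, we always have $\mathrm{EU}\le\log(1/\sigma)+O(1)$. So, among the weights covered by the theorem, a network with test error of order one has uncertainty within $O(1)$ of this ceiling. Each nat by which the uncertainty falls below the ceiling divides the error bound by $e$.

Collapse is possible at any degree of overparameterization. If the gradients on $S$ span all gradients $\nabla_\theta f_\theta(x)$, then $U_S=O(\sigma)$. In the analytic case, for fixed $\theta$, this happens almost surely once the number of independent inputs reaches the rank of the tangent features (Zhang et al., 2024).

**Remark 4.2 (Unseen tasks).** Let $x=(w,u_1,\dots,u_l,u)$ range over a box and encode the prompt $(u_1,w^\top u_1),\dots,(u_l,w^\top u_l),u$, with target $w^\top u$. This is the real-valued version of the task $z=ax+by$. A softmax transformer with GELU activations and a positive LayerNorm constant is analytic in $(\theta,x)$.

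Suppose it is trained on finitely many prompts from independently drawn tasks. Let $S$ contain the prompts of all tasks but one, and apply (a) with $k=1$ to one prompt of the remaining task. Then (2) bounds the error on new tasks by the uncertainty on new tasks, whatever the number of training tasks.

**Proposition 4.1 (The exponent is necessary).** *Let $b\ge1$. There is a polynomial model with $K=3$, $\kappa=1$, $d=n+1$ and $P=b(n+1)$ for which every training set admits weights $\theta\in\{\pm1\}^P$ with*
$$v_S(\theta,\cdot)\equiv0,\qquad \widehat e(\theta)\le(n+1)2^{-P/(n+1)},\qquad\|f_\theta-f^*\|\ge\tfrac14 .$$
*On a finite input set, there is a cubic model that realizes every $\pm1$-valued table with $v_S\equiv0$.*

**Takeaway.** For fixed degrees and $k=\lceil n/2\rceil$, the best constant in (2) is $\exp\widetilde\Theta(P/n)$ in the worst overparameterized case. A network can hide about $P$ bits from its Laplace approximation, and the certificate applies once the labels are fitted to more precision than that. For discrete tasks such as modular arithmetic, no architecture-free Laplace certificate exists, whereas the variational one does.

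## 5 Concluding Remarks

A collapse of epistemic uncertainty can certify generalization in nonlinear networks, but the required depth depends on the posterior. For mean-field variational inference it is polynomial in $n$, nearly independent of $P$, and measured on training inputs. For the Laplace approximation it is measured on test inputs, needs continuous data, and can be exponential in $P/n$.

We analyze the flow (1) rather than its stochastic discretization, and Laplace approximations over all weights rather than the last layer. The bounds are not numerically informative at the scale of the experiments of Qchohi and Rossi (2026). Our lower bounds use constructed architectures, so standard ones may admit milder thresholds.

## A Proofs for Variational Inference

We use Gaussian hypercontractivity in the following form (Janson, 1997). A polynomial $h$ of degree at most two in Gaussian variables satisfies $\|h\|_r\le r\|h\|_2$ for $r\ge2$.

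### A.1 A Lyapunov function for stored information

**Definition A.1.** Write $\theta_j=\mu_j+s_j\xi_j$ with $\xi$ standard Gaussian, and set
$$a_j=\mathbb E[L\xi_j],\qquad b_j=\mathbb E\Big[L\,\frac{\xi_j^2-1}{\sqrt2}\Big],\qquad V^\circ=\sum_j(a_j^2+b_j^2).$$
Also set
$$\chi_j=s_j^2+s_j^{-2}-2,\qquad \varphi_j=\log(1+\mu_j^2)+\log(1+\chi_j),\qquad\Phi=\sum_j\varphi_j .$$

The functions $\xi_j$ and $(\xi_j^2-1)/\sqrt2$ are centered and orthonormal. Bessel's inequality therefore gives $V^\circ\le\operatorname{Var}_q(L)$. Note also that $\Lambda(q)=\log(2P+2)+\max_j\varphi_j\ge1+\max_j\varphi_j$.

**Lemma A.1 (Forgetting).** *Along (1), whenever $\Lambda(q)\le\Lambda$,*
$$\dot\Phi\le4V^\circ-\frac{\Phi}{8\Lambda}.$$

*Proof.* Drop the index $j$. Differentiating the Gaussian density gives $\partial_\mu\mathbb E_qL=a/s$ and $\partial_{\log s}\mathbb E_qL=\sqrt2\,b$. The corresponding derivatives of the KL term are $\mu$ and $s^2-1$. Hence (1) reads
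$$\dot\mu=-sa-s^2\mu,\qquad\dot\chi=-\sqrt2\,b\,(s^2-s^{-2})-(1+s^2)\chi .$$
Put $u=\mu^2/(1+\mu^2)$ and $w=\chi/(1+\chi)$. Since $-2s\mu a\le a^2+s^2\mu^2$,
$$\frac d{dt}\log(1+\mu^2)\le a^2-s^2u .$$
Since $(s^2-s^{-2})^2=\chi(\chi+4)\le4\chi(1+\chi)$,
$$\frac d{dt}\log(1+\chi)\le2\sqrt2\,|b|\sqrt w-w\le4b^2-\frac w2 .$$
If $s^2\ge1/2$, then $s^2u+w/2\ge(u+w)/2$. Otherwise $w>1/3$, so $u+w\le4w$. In both cases,
$$\dot\varphi\le4(a^2+b^2)-\frac{u+w}8 .$$
The inequality $z\le(1+z)(1-e^{-z})$ for $z\ge0$, applied to each term of $\varphi$, gives $\varphi\le\Lambda(u+w)$. Summing over $j$ proves the lemma. ∎

The divergence from the Gaussian prior can be large even when $\Phi$ is small. We therefore compare $q$ with a heavy-tailed measure, which is used only in the analysis.

**Lemma A.2 (Description length).** *Let $\nu=\frac P{P+1}\mathcal N(0,1)+\frac1{P+1}\mathrm{Cauchy}$. Then*
$$\mathrm{KL}(q\,\|\,\nu^{\otimes P})\le1+3\Lambda(q)\Phi .$$

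*Proof.* Suppose first that $\mu_j^2\le1$ and $\chi_j\le1$. Since $-\log s^2\le s^{-2}-1$, the Gaussian component gives
$$\mathrm{KL}(q_j\|\nu)\le\frac{\mu_j^2+\chi_j}2+\frac1P\le\varphi_j+\frac1P .$$
Otherwise $\varphi_j\ge\log2$. By Jensen's inequality and $\pi<\sqrt{2\pi e}$,
$$\mathrm{KL}(q_j\|\mathrm{Cauchy})\le\log\frac{1+\mu_j^2+s_j^2}{s_j}\le\log\big[(1+\mu_j^2)\sqrt{\chi_j+4}\big]\le\varphi_j+\log2 .$$
Thus $\mathrm{KL}(q_j\|\nu)\le\varphi_j+\log(2P+2)\le3\Lambda(q)\varphi_j$. Now sum over $j$. ∎

### A.2 From uncertainty to test error

**Lemma A.3 (Cross-entropy).** *For the cross-entropy loss,*
$$V^\circ\le10^3B^2\log^2\!\beta\,\big(1+\beta^2\,\widehat{\mathrm{EU}}\,\widehat R\big).$$

*Proof.* We have $\sqrt{V^\circ}=\sup_h\mathbb E[Lh]$, over unit vectors $h$ in the span of the $\xi_j$ and $\xi_j^2-1$. Such an $h$ is centered, and $\|h\|_r\le r$ for $r=2\log\beta>2$.

Fix a training example $(x,y)$. Write $z=p_\theta(y|x)$, $\bar z=\mathbb Ez$ and $\ell=-\log z$. Treating the cases $z\ge\bar z/2$ and $z<\bar z/2$ separately gives
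$$|\log z-\log\bar z|\le\frac{2(1+\ell)}{\bar z}\,|z-\bar z| .$$
Apply Hölder's inequality with exponents $r$, $r$ and $r/(r-2)$. Using $|z-\bar z|\le1$ and $\beta^{2/r}=e$, we get
$$|\mathbb E[\ell h]|\le2Br\,\big(\mathbb E|z-\bar z|\big)^{1-2/r}\le2eBr\,\big(\mathbb E|z-\bar z|+1/\beta\big).$$
The Hellinger inequality and data processing give
$$\big(\sqrt{1-z}-\sqrt{1-\bar z}\big)^2\le\mathrm{KL}\big(p_\theta(\cdot|x)\,\|\,\bar p(\cdot|x)\big).$$
Factoring $z-\bar z$ as a difference of squares and applying Cauchy–Schwarz yields
$$\mathbb E|z-\bar z|\le2\sqrt{\mathrm{EU}(x)\,(1-\bar z)} .$$
Averaging over training examples and applying Cauchy–Schwarz again,
$$\sqrt{V^\circ}\le4eB\log\beta\,\Big(2\beta\sqrt{\widehat{\mathrm{EU}}\,\widehat R}+1\Big).$$
Square this and use $128e^2<10^3$. ∎

The next lemma is a standard PAC-Bayes argument. We use the exchange of paired examples, as in Catoni (2007) and Steinke and Zakynthinou (2020).

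**Lemma A.4 (Change of measure).** *In each protocol, with probability at least $1-\delta$, all $q$ satisfy*
$$R(q)\le3\widehat R(q)+\frac2n\Big(\mathrm{KL}(q\,\|\,\nu^{\otimes P})+\log\frac1\delta\Big).$$

*Proof.* Fix $\theta$. In protocol 1, pair the training sample with an independent copy. In protocols 2 and 3, given the split, draw $n$ training and $n$ test examples uniformly without repetition. In protocol 3, repeat no task and no input.

Let $e_i,e_i'\in[0,1]$ be the values of $1-p_\theta(y|x)$ on the $i$-th training and test examples. Given the data, their averages over $i$ have means $\widehat R(\theta)$ and $R(\theta)$. Unconditionally, the joint law is invariant under exchanging $e_i$ with $e_i'$, separately for each $i$. Jensen's inequality therefore gives
$$\mathbb E\,e^{\frac n2(R(\theta)-3\widehat R(\theta))}\le\mathbb E\prod_{i=1}^n\frac{e^{(e_i'-3e_i)/2}+e^{(e_i-3e_i')/2}}2\le1 .$$
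For the last step, each factor is convex in $(e_i,e_i')$ and is at most one at the four corners of $[0,1]^2$.

Integrate over $\theta\sim\nu^{\otimes P}$ and apply Markov's inequality. The Donsker–Varadhan inequality $\mathbb E_qg\le\mathrm{KL}(q\|\nu^{\otimes P})+\log\mathbb E_{\nu^{\otimes P}}e^g$ then gives the claim. ∎

*Proof of Theorem 3.1.* Let $\bar V$ be the supremum of $V^\circ$ over the window. At the start of the window, $\Phi\le P\Lambda$. Lemma A.1 and Grönwall's inequality give
$$\Phi_t\le e^{-\Lambda}P\Lambda+32\Lambda\bar V\le\Lambda(1+32\bar V).$$
By Lemma A.2, $\mathrm{KL}(q_t\|\nu^{\otimes P})\le100\Lambda^2(1+\bar V)$. This bound is deterministic, so we may insert it into Lemma A.4. Bessel's inequality gives (a), and Lemma A.3 gives (b). ∎

*Proof of Corollary 3.1.* Let $h_2$ be the binary entropy. If $v=1-\bar p(y|x)\le1/2$, then $\mathrm{TU}(x)\ge h_2(v)\ge v$. Hence $\widehat R\le\widehat{\mathrm{TU}}$, and we substitute this into Theorem 3.1(b). ∎

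### A.3 False collapse

*Proof of Theorem 3.2.* The network stores labels in the signs of its weights. A small shared change in its confidence holds all the weights in place.

**The network.** Give each of the $p^2$ inputs its own block of $\lceil\log_2(p+1)\rceil$ weights. Fix a surjection from the sign patterns of a block onto $\{0,\dots,p-1,\mathrm{blank}\}$. Put $\lambda=\log n$ and $\omega=\sqrt P\log^4n$, and define
$$W(\theta)=\sum_j\Big[\frac{(|\theta_j|-2\lambda)^2}2-\frac{\lambda^2}2-\frac14\Big],\qquad c(\theta)=\frac{2\omega+\operatorname{clip}_{[-\omega,\omega]}W(\theta)}n .$$
For large $p$ we have $1/n\le c\le1$.

If the block of $x$ spells $y$, the network gives $y$ probability $e^{-c(\theta)}$. If it spells blank, the network gives $0$ probability $1-1/n$. In both cases the remaining mass is spread evenly. Every probability is at least $1/(2np)$, so $\ell_i=O(\log n)$.

**A local minimizer.** Choose signs $\epsilon_j$ that spell the correct label on training inputs and blank elsewhere. Let $\mathcal B$ be the set of $q$ with
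$$\sum_j(\epsilon_j\mu_j-\lambda)^2+\sum_j\big(s_j-1/\sqrt2\big)^2\le\tfrac14 .$$
Let $\widetilde W$ be $W$ with $|\theta_j|$ replaced by $\epsilon_j\theta_j$. It is a quadratic polynomial, and direct computation gives $\|\widetilde W\|_{L^2(q)}=O(\lambda\sqrt P)$ on $\mathcal B$.

Let $G$ be the event that $\epsilon_j\theta_j>0$ for all $j$ and $|\widetilde W|\le\omega$. Gaussian tails and hypercontractivity with $r=\log^2n$ give
$$\eta:=\sup_{q\in\mathcal B}q(G^c)\le Pe^{-(\lambda-1/2)^2/3}+e^{-\log^2n}\le e^{-c'\log^2n}.$$
On $G$ we have $L=2\omega+\widetilde W$. Both sides have $L^4(q)$ norms polynomial in $n$, so
$$\sup_{q\in\mathcal B}\|L-2\omega-\widetilde W\|_{L^2(q)}\to0 .$$
Consequently, uniformly on $\mathcal B$,
$$F(q)=\mathrm{const}+\sum_j\big[(\epsilon_j\mu_j-\lambda)^2+s_j^2-\log s_j\big]+o(1).$$
The sum is minimized at the center of $\mathcal B$ and has Hessian at least $2I$. It is therefore larger by at least $1/4$ on the boundary. So the minimum of $F$ over $\mathcal B$ is attained at an interior point, which is a local minimizer.

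**Its properties.** On $\mathcal B$ we have $\Lambda=O(\log n)$ and $\operatorname{Var}(L)=O(\lambda^2P)=O(n\log^3n)$. Each training example has error at most
$$3\omega/n+\eta=O(n^{-1/2}\log^5n).$$
This gives item 1. Fano's inequality, $\mathrm{TU}\le h_2(v)+v\log p$ at error $v$, gives item 2.

At a test input, the prediction is one fixed distribution with probability at least $1-\eta$. The mutual information is thus at most $h_2(\eta)+\eta\log p$, which gives item 3. That distribution puts mass $1-1/n$ on $0$, and at most $p$ test cells have label $0$. This gives item 4. ∎

## B Proofs for the Laplace Approximation

We show that, up to scale and a small error, only boundedly many error functions are much larger than their own error bars. Their number does not grow as the error bars shrink. The training points omitted from the curvature then rule out all of them.

### B.1 Counting near-critical values

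The following lemma follows the Vitushkin–Yomdin method of counting grid cubes. We prove it directly because we need the dependence on the dimension of the target. A solution of a square system is *nondegenerate* if the Jacobian there is invertible.

**Lemma B.1 (Packing).** *Let $\Omega\subset\mathbb R^P$ be open and $\varepsilon>0$. Let $w:\Omega\to\mathbb R$, $Y:\Omega\to\mathbb R^Q$ and $G:\Omega\to\mathbb R^M$ be smooth, with $Q\ge P$. Assume that $\{w\le4\}$ is compact, and that on this set*
$$|Y|\le2,\qquad|DG\,z|\le\varepsilon|DY\,z|\quad\text{for all }z\in\mathbb R^P.$$
*Assume also that for all index sets $I,J$ of equal size $j\le P$, and all $a\in\mathbb R^P$ and $c\in\mathbb R^j$, the system*
$$DG_I(\theta)^\top\lambda-\nabla w(\theta)=a,\qquad Y_J(\theta)=c\tag{3}$$
*has at most $N$ nondegenerate solutions $(\theta,\lambda)\in\Omega\times\mathbb R^j$. Then any subset of $G(\{w\le2\})$ whose pairwise distances exceed $8M^{3/2}Q\varepsilon$ has at most $3N$ points.*

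*Proof.* By Sard's theorem, choose $a$ that is a regular value of all the maps $(\theta,\lambda)\mapsto DG_I^\top\lambda-\nabla w$, and so small that $|a^\top\theta|\le1/2$ on $\{w\le4\}$. The set $Z_I$ of solutions of the first equation in (3) with $w<4$ is then a manifold of dimension $|I|$, or is empty.

Put $\tilde w=w+a^\top\theta$ and $\mathcal K=\{w\le4,\ \tilde w\le3\}$. This set is compact, contains $\{w\le2\}$, and lies in $\{w<4\}$.

*From cubes to critical points.* Take a uniformly shifted grid of side $\eta=8MQ\varepsilon$ in $\mathbb R^M$. Almost surely, for each $I$, every point of the projected grid in $\mathbb R^I$ is a regular value of $G_I$.

For each closed cube that meets $G(\mathcal K)$, choose a face $\mathcal F$ of least dimension that meets it. This face spans a plane $\{u:u_I=c\}$, and its relative boundary misses $G(\mathcal K)$. Let $\theta$ minimize $\tilde w$ on $\mathcal K\cap G^{-1}(\mathcal F)$.

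Any nearby point with $G_I=c$ and smaller $\tilde w$ would also lie in $\mathcal K\cap G^{-1}(\mathcal F)$. Hence $\theta$ is a local minimizer of $\tilde w$ on $\{G_I=c\}$. Since $c$ is a regular value, $|I|\le P$, and Lagrange multipliers give a point $(\theta,\lambda)\in Z_I$.

Distinct faces with the same $I$ give distinct points, and each face belongs to $2^{|I|}$ cubes. Averaging over the shift and using the area formula, the expected number of cubes that meet $G(\mathcal K)$ is at most
$$\sum_{|I|\le P}(2/\eta)^{|I|}\int_{Z_I}|dG_I| .$$
Here $dG_I$ is the wedge product of the $dG_i$ with $i\in I$. For $I=\emptyset$, the integral counts points.

*Bounding the integrals.* Let $|I|=j$. On $Z_I$ we have $DG_I^\top DG_I\preceq\varepsilon^2DY^\top DY$. Taking Gram determinants on a tangent frame and applying the Cauchy–Binet formula gives
$$|dG_I|\le\varepsilon^j\sum_{|J|=j}|dY_J| .$$
For almost every $c$, the points of $Z_I$ with $Y_J=c$ are nondegenerate solutions of (3). The area formula and $|Y|\le2$ then give $\int_{Z_I}|dY_J|\le4^jN$. So the expected number of cubes is at most
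$$N\sum_j\binom Mj\binom Qj\Big(\frac{8\varepsilon}\eta\Big)^j\le N\sum_j\frac1{(j!)^2}<3N .$$
Each cube has diameter $\eta\sqrt M$, which proves the lemma. ∎

### B.2 Regularity of the error functions

Write $g_\theta=f_\theta-f^*$. Let $\mathcal H$ consist of the functions $sg_\theta-s'g_{\theta'}$ and $z^\top\nabla_\theta f_\theta$, where $s,s'\in\mathbb R$, $z\in\mathbb R^P$ and $|\theta|,|\theta'|\le\tau A$.

**Lemma B.2 (Finite-dimensional coordinates).** *There are a linear map $T$ into some $\mathbb R^M$, constants $C_0\ge1$ and $\alpha\in(0,1]$, and a function $b\ge0$ with $\|b\|\le C_0$, such that every nonzero $h\in\mathcal H$ satisfies*
$$|Th|\le C_0\|h\|,\qquad|h(x)|\le b(x)|Th|,\qquad\rho\big(|h|\le t|Th|\big)\le C_0t^\alpha\quad(t>0).$$
*In the polynomial case, $M\le(d+1)^\kappa$, $\alpha=1/\kappa$ and $C_0=O(\kappa\sqrt M)$. In the analytic case, $T$ is evaluation at finitely many points, and these objects depend only on $f,f^*,\rho$ and an upper bound for $\tau A$.*

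*Proof.* In the polynomial case, let $T$ give the coordinates in an $L^2(\rho)$-orthonormal basis $(e_l)$ of the polynomials of degree at most $\kappa$. Put $b^2=\sum_le_l^2$. The first two bounds are immediate. The third is the inequality of Carbery and Wright (2001): for log-concave $\rho$ and nonzero $h$ of degree at most $\kappa$,
$$\rho(|h|\le t\|h\|)\le C\kappa\,t^{1/\kappa}.$$

In the analytic case, $\mathcal H$ consists of multiples of members of two families $h_\zeta(x)$. Each is analytic near $\mathcal Z\times X$ for a compact semialgebraic parameter set $\mathcal Z$. We claim that, uniformly over nonzero members,
$$\|\nabla_xh_\zeta\|_\infty\le C\|h_\zeta\|_\infty,\qquad\operatorname{vol}\{x\in X:|h_\zeta|\le t\|h_\zeta\|_\infty\}\le Ct^\alpha.\tag{4}$$
Inequalities of this kind are known (Fefferman and Narasimhan, 1996), and we give a short proof.

We work in the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets (van den Dries and Miller, 1996). It has definable choice, and a bounded definable function of $t>0$ is analytic in $t^{1/r}$ near $0$ for some integer $r$.

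Consider a definable arc $\zeta(t)$ of nonzero members. After substituting $t^r$ for $t$, we have
$$h_{\zeta(t)}=t^l\big(h_0+O(t)\big)\quad\text{in }C^1(X),$$
where $h_0$ is analytic and nonzero. The ratio $\|\nabla h\|_\infty/\|h\|_\infty$ is therefore bounded along every such arc. If it were unbounded on the family, definable choice would produce an arc along which it diverges. This proves the first bound in (4).

Let $\varrho(t)$ be the supremum, over nonzero members, of the radii of balls contained in the sublevel set in (4). This function is definable and nondecreasing. If $\varrho(0+)>0$, definable choice gives an arc whose limit $h_0$ vanishes on a ball, which is impossible. Hence $\varrho(t)\le Ct^\alpha$ for some $\alpha\in(0,1]$.

Every point of a sublevel set lies within $\varrho(t)$ of its boundary. These boundaries form a bounded definable family of sets of dimension less than $d$. The $\varrho$-neighborhoods of such sets have volume $O(\varrho)$, uniformly in the family (Yomdin and Comte, 2004). This proves the second bound in (4).

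Finally, let $T$ be evaluation on a fine finite net of $X$. The first bound in (4) gives
$$\tfrac12\|h\|_\infty\le|Th|\le\sqrt M\,\|h\|_\infty .$$
The second bound and the bounded density give the small-ball estimate. That estimate in turn gives $\|h\|_\infty\le C\|h\|$. Take $b=2$. ∎

### B.3 Proof of Theorem 4.1

**Step 1: few error functions exceed their error bars.** Fix a set $S$ of $m$ examples, and put $Q=P+m$. Define
$$\gamma(\theta)=Tg_\theta,\qquad G=\gamma/|\gamma|,\qquad u=\operatorname{tr}\big(D\gamma\,H_S^{-1}D\gamma^\top\big).$$
Then $|D\gamma\,z|\le\sqrt u\,|DY_S\,z|$ for all $z$. For $|\theta|\le\tau A$, applying Lemma B.2 to the functions $(H_S^{-1/2}e_l)^\top\nabla_\theta f_\theta$, with $e_l$ the coordinate vectors, gives
$$u\le C_0^2U_S^2,\qquad\|g_\theta\|\le C_0|\gamma| .\tag{5}$$
For $\varepsilon>0$, let
$$\mathcal W=\{\theta:\ |Y_S|\le A,\ A\sqrt u<\varepsilon|\gamma|\}.$$
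On $\Omega=\{\gamma\ne0,\ |\theta|<3\tau A\}$ and for $\zeta>0$, consider
$$w=\frac{|Y_S|^2}{A^2}+\frac{A^2u+\zeta}{\varepsilon^2|\gamma|^2}.$$
The set $\{w\le4\}$ is compact. On it, $|Y_S/A|\le2$ and
$$|DG\,z|\le\frac{|D\gamma\,z|}{|\gamma|}\le2\varepsilon\,|D(Y_S/A)\,z| .$$
Every finite subset of $\mathcal W$ lies in $\{w\le2\}$ when $\zeta$ is small enough. Apply Lemma B.1 with $Y=Y_S/A$ and $2\varepsilon$ in place of $\varepsilon$, and take a maximal separated set. Given a bound $N$ for (3) that is uniform in $\zeta$, we obtain at most $3N$ weights $\theta'\in\mathcal W$ such that every $\theta\in\mathcal W$ satisfies
$$|G(\theta)-G(\theta')|\le16M^{3/2}Q\varepsilon\tag{6}$$
for one of them. These weights depend on the data only through $S$.

**Step 2: the count $N$.** In the polynomial case, $w$ is a rational function with positive denominator $|\gamma|^2\det H_S$. The denominator has degree at most $4PK$, and the numerator has degree at most $6PK$.

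In (3), substitute $\lambda=|\gamma|^3\lambda'$, and multiply the first equation by the square of the denominator. These operations preserve nondegeneracy. They produce $P$ polynomial equations of degree at most $11PK$, together with $j\le P$ equations of degree at most $K$. Bézout's theorem gives $N=(11PK)^{2P}$.

In the analytic case, the systems (3) form one definable family in $\mathbb R_{\rm an}$. Its parameters are $a,c,\varepsilon,\zeta,\sigma,\tau,A$ and the examples in $S$, with $\tau A$ bounded. In a definable family, the number of connected components, and hence of isolated points, is uniformly bounded (van den Dries and Miller, 1996). So there is a finite $N$ that is independent of these parameters.

**Step 3: the remaining examples exclude $\mathcal W$.** Set $b_0=C_0\sqrt{2n/\delta}$. By Markov's inequality, with probability at least $1-\delta/2$, every training input drawn from $\rho$ satisfies $b(x_i)\le b_0$. Define $t$ and $\varepsilon$ by
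$$3N(C_0t^\alpha)^k=\frac\delta{2n^k},\qquad\varepsilon=\frac t{1+16\,b_0M^{3/2}Q}.$$
Let $x_1,\dots,x_k$ be the inputs outside $S$. Call $S$ *bad* if these inputs all satisfy $b(x_i)\le b_0$ and some $\theta\in\mathcal W$ has
$$\max_{i\le k}|g_\theta(x_i)|<\varepsilon|\gamma(\theta)| .$$
This event is definable in the data, hence measurable.

If $S$ is bad, then (6) and Lemma B.2 show that one of the $3N$ weights $\theta'$ satisfies
$$|g_{\theta'}(x_i)|\le t\,|\gamma(\theta')|\quad\text{for all }i\le k.$$
Given $S$, these weights are fixed and the $x_i$ are independent. So $S$ is bad with probability at most $3N(C_0t^\alpha)^k=\delta/(2n^k)$.

Suppose that the bound on $b$ holds and $S$ is not bad. Then every $\theta$ with $|Y_S|\le A$ satisfies $\varepsilon|\gamma|\le\max\{\widehat e,A\sqrt u\}$. By (5),
$$\|g_\theta\|\le\frac{C_0^2}\varepsilon\big(\widehat e+AU_S\big).\tag{7}$$
This proves (a) with
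$$\Gamma=\frac{n^{3/2}C_0^2}{\varepsilon}=n^{3/2}C_0^2\,\big(1+16\,b_0M^{3/2}Q\big)\,(C_0n)^{1/\alpha}\Big(\frac{6N}\delta\Big)^{1/(\alpha k)} .$$
Inserting the values from Lemma B.2 and Step 2 gives the stated bounds on $\Gamma$. In the analytic case, take the maximum over $k\le n$.

**Step 4: the full curvature matrix.** There are at most $n^k$ subsets of size $m$. Hence, with probability at least $1-\delta$, inequality (7) holds for all of them at once. We select one by the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).

Fix $\theta$ with $d_{\rm eff}(\theta)\le m$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the kernel matrix
$$\mathbf K_{ij}=\tau^2\,\nabla_\theta f_\theta(x_i)^\top\nabla_\theta f_\theta(x_j).$$
Since $d_{\rm eff}=\sum_j\lambda_j/(\lambda_j+\sigma^2)\le m$, we have $\lambda_{m+1}\le m\sigma^2$.

Choose $S'$ of size $m$ to maximize the corresponding principal minor of $\mathbf K+\sigma^2I$. For $i\notin S'$, let $\mathbf B$ be the principal submatrix on $S'\cup\{i\}$. By maximality and Cramer's rule, $(\mathbf B^{-1})_{ii}$ is the largest diagonal entry of $\mathbf B^{-1}$. The Schur complement formula and eigenvalue interlacing then give
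$$\sigma^2+v_{S'}(\theta,x_i)=\frac1{(\mathbf B^{-1})_{ii}}\le(m+1)\lambda_{\min}(\mathbf B)\le(m+1)^2\sigma^2 .$$
Moreover, $\nabla f_\theta(x_i)\nabla f_\theta(x_i)^\top\preceq v_{S'}(\theta,x_i)H_{S'}$. Summing over $i\notin S'$ shows that the full precision satisfies $H_S\preceq n^3H_{S'}$.

Therefore $U_{S'}\le n^{3/2}U_S$. Also $|Y_{S'}|\le|Y_S|\le A$. Inequality (7) for $S'$ now proves (b). ∎

### B.4 Proof of Proposition 4.1

We use the cubic with two critical points that underlies Kupka's (1965) counterexample to Sard's theorem. Let $\psi(t)=(3t-t^3)/2$, so that $\psi(\pm1)=\pm1$ and $\psi'(\pm1)=0$. Let $\rho$ be uniform on $[-1,1]^d$ with $d=n+1$, let $f^*=0$, and set
$$f_\theta(x)=\sum_{j=1}^dx_j\sum_{l=1}^b2^{-l}\psi(\theta_{jl}).$$
At every $\theta\in\{\pm1\}^P$ the gradient vanishes, so $v_S\equiv0$.

Since $d>n$, some vector $z$ with $\|z\|_\infty=1$ is orthogonal to all training inputs. Choose the signs so that the coefficient of each $x_j$ is within $2^{-b}$ of $z_j$. Every training residual is then at most $d\,2^{-b}$. One coefficient has magnitude at least $1/2$, so $\|f_\theta\|^2\ge1/12>1/16$.

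For a finite input set, take $f_\theta(x)=\psi(\theta_x)$, with one weight per input, and let $\theta_x=\pm1$ be the desired table. ∎
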